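# Minimax limits for causal inference from unlabelled spatiotemporal Hawkes processes with weakly separated components

Claude

*Autonomous unpublished manuscript*

**Summary.** Kresin, Clark, Davis and Hazelton (2026) estimate causal effects from the unlabelled sum of a control and a treatment point process. Their sufficient condition for consistency in Hawkes models makes the two components increasingly alike. We determine what any estimator can achieve in that regime. Our model is a linear two-component Hawkes process on a periodic domain, with a shared finite-memory kernel and ordered branching ratios. The allocation acts on the background through a known exposure field. We find the minimax risks of the all-or-nothing effect and of the structural parameter up to constants, jointly in the post-treatment length $n$, the pre-treatment length, the spatial contrast of the exposure and the gap $\delta$ between the branching ratios. With neither spatial contrast nor pre-treatment data, uniform consistency is possible exactly when $\delta\gg n^{-1/6}$. Any diverging amount of pre-treatment data lowers the threshold for the parameter to $n^{-1/2}$. Without spatial contrast, however, the worst-case error for the effect stays of order $n^{-1/4}$ even with unlimited pre-treatment data. A vanishing amount of cross-excitation is enough to cause this.

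## 1. Introduction

When an intervention is applied to part of a region and outcomes spread through space, an event cannot be attributed to treatment or control by its location. Kresin et al. (2026) address this by modelling the data as the sum of two latent, interacting point processes. They show that a hard-EM iteration contracts to a statistical floor (their Theorem 5.1) and give sufficient conditions for the floor to vanish (their Proposition 5.2). They also report that pre-treatment data are valuable and argue that long-range spillover is harmful. They give no lower bounds.

Their conditions raise a specific question. For Hawkes models they ask that a *column-similarity* error tend to zero, so that control and treatment events have almost the same influence on the future. A labelling mistake then does little harm. But it is through this influence that the dynamics reveal the hidden components. We ask how alike the components can be before estimation fails, and how far pre-treatment data or a spatially informative design can compensate. For the model of Section 2 we answer this with matching upper and lower bounds.

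For labelled compact-memory Hawkes processes with non-singular information, Davis and Kresin (2026) prove asymptotic normality and a root-$n$ lower bound. Bonnet et al. (2024) study identifiability and spectral estimation for a Hawkes process superposed with Poisson noise. Dragomir et al. (2022) prove generic identifiability of a pure-birth model with hidden types when the tree is observed. These results do not give rates as latent components merge.

Such rates are known in other models. The exponents $1/4$ and $1/6$ are familiar from finite mixtures (Chen, 1995; Heinrich and Kahn, 2018; Wu and Yang, 2020), and we borrow moment matching from that literature. Feller et al. (2016) show the relevance of the $n^{-1/4}$ rate to principal stratification. The closest work in method is Abraham et al. (2023) on two-state hidden Markov models. We follow their plan of combining polynomial invariants, minimum distance estimation and two-point lower bounds.

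Our setting has three further difficulties. The genealogy is hidden along with the labels. Clusters overlap, and their kernel is unknown. Finally, the pre-treatment record reveals only part of the behaviour of the control component, which produces further rate regimes. To our knowledge, the results below are the first minimax rates for unlabelled Hawkes processes that are sharp in the separation of the components.

### 1.1. Overview of our approach

The argument has three steps.

(i) We cut the record at quiet periods into independent bursts. Bursts of at most four events determine the frequencies of all family trees with at most four vertices, at the root-$n$ rate and without knowledge of the kernel.

(ii) Seven of these frequencies give explicit invariants of the parameter. We combine them with the starting locations of bursts and with the pre-treatment record. This yields a stability inequality that remains valid as the components merge.

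(iii) We construct four pairs of models, one for each term in that inequality. The two models in a pair cannot be reliably distinguished, even if the family trees of all post-treatment background events are disclosed.

Section 2 gives the model, Section 3 the estimator and Section 4 the results. Section 5 discusses their scope. The proofs are in the Supplement.

## 2. Framework and causal estimand

Let $\mathcal S$ be a flat torus of unit volume, partitioned into cells. We observe the times and locations of $N=N_0+N_1$ on $(-n_0,n]\times\mathcal S$, where $n\ge1$ and $n_0\ge0$. The process starts empty at time $-n_0$ and treatment begins at time $0$. Component labels, which we call types, are not observed.

An allocation $z$ of cells produces an exposure field $\gamma^z:\mathcal S\to[0,1]$. This is the indicator of the treated cells convolved with a known dispersal law, so $\gamma^{\mathbf 0}\equiv0$ and $\gamma^{\mathbf 1}\equiv1$. We condition on the realised allocation, write $\gamma$ for its exposure, and put
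$$
\zeta=\int_{\mathcal S}\gamma,\qquad \kappa^2=\int_{\mathcal S}(\gamma-\zeta)^2 .
$$
Thus $\zeta$ is the treated fraction, and $\kappa\in[0,1/2]$ is the spatial contrast that survives dispersal.

For $t>0$, the component intensities under allocation $z$ are
$$
\lambda_k^z(t,x)=\mu_k\gamma_k^z(x)+\sum_{\ell=0}^1A_{k\ell}\int_{u<t} g(t-u)\,\varphi(x-y)\,N_\ell(du,dy),\tag{1}
$$
where $\gamma_1^z=\gamma^z$ and $\gamma_0^z=1-\gamma^z$. The integral includes pre-treatment events, so carryover is present. For $t\le0$ only $N_0$ is active, with background $\mu_0$ and kernel $A_{00}g\varphi$.

**Assumption 2.1 (Design and kernel).** We have $\zeta\in[1/4,3/4]$. The function $\varphi$ is a probability density on $\mathcal S$. The function $g$ is a probability density on $(0,h]$ with $\int_{2h/3}^hg\ge g_*$. The constants $h,g_*>0$ are known, while $g$ and $\varphi$ need not be.

An event of type $\ell$ has $c_\ell=A_{0\ell}+A_{1\ell}$ children on average. For $\delta\in[0,1/2]$ let
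$$
\Theta_\delta=\bigl\{\theta=(\mu_0,\mu_1,A):\ \mu_k\in[\tfrac14,4],\ A_{k\ell}\ge0,\ c_\ell\in[0.1,0.9],\ c_0-c_1\ge\delta\bigr\}.
$$
The ordering says that treatment does not increase productivity, and it fixes which component is which.

Let $m_\ell$ be the mean size of a cluster started by an event of type $\ell$, so that $m_\ell=1+\sum_kA_{k\ell}m_k$. Our estimand is the long-run all-or-nothing effect per unit volume,
$$
\psi(\theta)=\mu_1m_1-\mu_0m_0=\lim_{n\to\infty}n^{-1}\,\mathbb E\bigl[N^{\mathbf 1}(D)-N^{\mathbf 0}(D)\bigr],\qquad D=(0,n]\times\mathcal S .
$$
The expectation on the right is the DAITE of Kresin et al. (2026). It equals $n\psi+O(1)$. Indeed, descendants of pre-treatment events have the same law under both allocations, and a cluster with $j$ events lasts at most $jh$.

We write $\|\cdot\|$ for the maximum norm. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $h$ and $g_*$.

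## 3. Estimation

Start at the first time $t\ge0$ at which $(t-h,t]$ contains no event. From then on the record consists of independent, identically distributed *cycles*; see Costa et al. (2020) for this renewal structure. A cycle is an idle period of length $I$ followed by a *burst*, which ends once a time $h$ has passed without an event.

Let $S$ be the number of events in a burst, and let $0=t_0<t_1<\dots<t_{S-1}$ be their times measured from the first. Let $L=t_{S-1}+h$ be the length of the burst and $X$ the location of its first event. Put $U=\{\gamma(X)-\zeta\}/\kappa$, with $U=0$ if $\kappa=0$.

Let $\Phi(\theta,g)$ be the vector of expectations of the following cycle statistics:

- $I,\ S,\ L,\ U,\ US,\ UL$ and $U\mathbf 1\{S=1\}$;
- $\mathbf 1\{S=j\}$ for $j\le4$;
- $\mathbf 1\{S=j,\ t_i>ah\}$ for $1\le i<j\le4$ and $a\in\{1,2\}$;
- $\mathbf 1\{S=2,\ t_1\le t\}$ for $t\in[0,h]$.

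It does not depend on $\varphi$. For pre-treatment cycles we use only
$$
\Phi_0(\theta)=\bigl(\mathbb EI,\ \mathbb P(S=1)\bigr)=\bigl(1/\mu_0,\ e^{-A_{00}-\mu_0h}\bigr).
$$

Let $\widehat\Phi$ be the average over the first $\lfloor b_0n\rfloor$ post-treatment cycles, and $\widehat\Phi_0$ the average over the first $\lfloor b_0n_0\rfloor$ pre-treatment cycles. The constant $b_0>0$ is chosen in Lemma S2.1. An average is set to zero if it is empty or if its cycles are not completed within the relevant window.

Define $(\hat\theta_\delta,\hat g)$ to minimise, to within $1$,
$$
\sqrt n\,\|\widehat\Phi-\Phi(\theta,g)\|+(1+\sqrt{n_0})\,\|\widehat\Phi_0-\Phi_0(\theta)\|\tag{2}
$$
over $\theta\in\Theta_\delta$ and all $g$ allowed by Assumption 2.1. The range of $(\Phi,\Phi_0)$ is separable, so a measurable choice can be made from a fixed countable set. We estimate the effect by $\hat\psi=\psi(\hat\theta_0)$, which does not require knowledge of $\delta$.

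## 4. Finite-sample theory

The risks are described by four quantities:
$$
\begin{aligned}
R_1&=\frac1{1+\sqrt{n_0}+\sqrt n\,(\kappa+\delta^3)},&
R_2&=\frac1{n^{1/4}+\sqrt n\,(\kappa+\delta)},\\
R_3&=\frac1{1+\sqrt{n_0}+\sqrt n\,\delta(\kappa+\delta)},&
R_4&=\frac1{1+n^{1/4}\delta^{1/2}+\sqrt n\,\delta(\kappa+\delta)^{1/2}}.
\end{aligned}
$$

**Theorem 4.1 (Minimax risks).** *In model (1) under Assumption 2.1, uniformly over $n\ge1$, $n_0\ge0$, $\delta\in[0,1/2]$, exposure fields and kernels,*
$$
\inf_{\tilde\psi}\sup_{\theta\in\Theta_\delta}\mathbb E_\theta|\tilde\psi-\psi(\theta)|\asymp R_1+R_2,
\qquad
\inf_{\tilde\theta}\sup_{\theta\in\Theta_\delta}\mathbb E_\theta\|\tilde\theta-\theta\|\asymp R_1+R_3+R_4 .
$$
*The infima are over all estimators, including those that know $g$ and $\varphi$. The rates are attained by $\hat\psi$ and $\hat\theta_\delta$, which use neither.*

The term $R_1$ is the error in dividing the background between the components, and $R_2$ is the error in the productivity gap. The terms $R_3$ and $R_4$ concern how types pass from parent to child. Pre-treatment data reduce $R_1$ and $R_3$ but leave $R_2$ and $R_4$ unchanged. Three special cases follow, with $\wedge$ denoting the minimum.

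| Setting | Risk for $\psi$ | Risk for $\theta$ |
|---|---|---|
| $\kappa=0,\ n_0=0$ | $1\wedge n^{-1/2}\delta^{-3}$ | $1\wedge n^{-1/2}\delta^{-3}$ |
| $\kappa=0,\ n_0\ge n$ | $n^{-1/4}\wedge n^{-1/2}\delta^{-1}$ | $1\wedge n^{-1/4}\delta^{-1/2}\wedge n^{-1/2}\delta^{-3/2}$ |
| $\kappa\asymp1$, any $n_0$ | $n^{-1/2}$ | $1\wedge n^{-1/2}\delta^{-1}$ |

### 4.1. When is consistent estimation possible?

Reading off when these rates vanish gives necessary and sufficient conditions.

**Corollary 4.2 (Consistency thresholds).** *In the setting of Theorem 4.1, let $n\to\infty$ with $n_0,\kappa,\delta$ depending on $n$.*

*(a) The effect can be estimated consistently, uniformly over $\Theta_\delta$, if and only if $n_0+n(\kappa^2+\delta^6)\to\infty$.*

*(b) The parameter can be so estimated if and only if*
$$
n\delta^2\to\infty\quad\text{and}\quad n_0+n\min\{\kappa^2+\delta^6,\ \delta^2(\kappa+\delta)^2\}\to\infty .
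$$

This shows how far the theory of Kresin et al. (2026) can be improved within model (1). In one direction, the ambiguous band need not be small. Their floor term $\varepsilon_{b,m}$ has expectation at least $\int\min\{\mu_0(1-\gamma),\mu_1\gamma\}$, because it counts at least the smaller component intensity at every point. When $\kappa=0$ this is at least $1/16$ for every threshold and sample size. Yet the minimax risk is of order $n^{-1/2}$ for fixed $\delta>0$.

In the other direction, column similarity has a cost that no algorithm avoids. For a fixed bounded kernel, their column-similarity error is at least a constant times $c_0-c_1$, so their sufficient condition sends the gap to zero. With $\kappa=n_0=0$, uniform consistency then fails once $\delta=O(n^{-1/6})$. The two models that prove this (Pair 1 in Section S2.4) have strictly positive backgrounds and columns within $O(\delta)$ of each other. They can be placed in a ball of any fixed radius, so a warm start does not help.

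### 4.2. Consequences for causal estimands

When $\kappa=\delta=0$, the risk for the effect is of order $(1+n_0)^{-1/2}+n^{-1/4}$. A pre-treatment record therefore stops improving the rate at length $n_0\asymp\sqrt n$. This may be surprising, since a very long record reveals $\mu_0$, $A_{00}$ and the kernel almost exactly. The obstruction is the entry $A_{10}$, which governs how control events trigger treatment events and is inactive before treatment.

**Proposition 4.3 (The cost of cross-excitation).** *Consider model (1) under Assumption 2.1.*

*(a) On $\{\theta\in\Theta_0:A_{10}=0\}$, the minimax risk for $\psi$ is $\lesssim n^{-1/2}+(1+n_0)^{-1/2}$.*

*(b) Let $\zeta=1/2$ and $\mu_0=\mu_1=1$, and let $\mathbb P_t$ be the law of the data when*
$$
A=\begin{pmatrix}1/2&0\\ t&1/2-t\end{pmatrix}.
$$
*Then $\psi=-8t/(1+2t)$. For all $t\ge0$ below a fixed constant, and for every $n_0$,*
$$
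\mathrm{TV}(\mathbb P_t,\mathbb P_0)\lesssim\sqrt n\,t(t+\kappa)+t .
$$

Suppose that $\kappa\le n^{-1/4}$, and take $t$ to be a small multiple of $n^{-1/4}$. Part (b) then describes an intervention whose full adoption would prevent order $n^{3/4}$ events. No test reliably distinguishes it from an intervention that does nothing, whatever the length of the pre-treatment record.

## 5. Discussion

Spatial contrast, pre-treatment history and a difference in productivity are alternative sources of information about the effect. By Corollary 4.2(a), any one of them can give consistency. They are not interchangeable for the rate. Proposition 4.3 also shows that a method which assumes no cross-excitation and knows the control parameters is solving an easier problem than one which must estimate cross-excitation.

The lower bounds hold in any larger model containing (1). The upper bounds use the shared finite-memory kernel, the periodic domain, the known exposure and the known ordering of $c_0$ and $c_1$. They do not cover untruncated Omori kernels, or allocations that alter the matrix $A$. The estimator (2) is a theoretical benchmark: we make no claim about its computational cost, or about whether stochastic EM attains the same rates.

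## References

Abraham, K., Gassiat, E. and Naulet, Z. (2023) Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inform. Theory*, **69**. arXiv:2106.12936.

Bonnet, A., Cheysson, F., Martinez Herrera, M. and Sangnier, M. (2024) Spectral analysis for noisy Hawkes processes inference. arXiv:2405.12581.

Chen, J. (1995) Optimal rate of convergence for finite mixture models. *Ann. Statist.*, **23**, 221–233.

Costa, M., Graham, C., Marsalle, L. and Tran, V. C. (2020) Renewal in Hawkes processes with self-excitation and inhibition. *Adv. Appl. Probab.*, **52**, 879–915.

Davis, L. and Kresin, C. (2026) Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.

Dragomir, D., Allman, E. S. and Rhodes, J. A. (2022) Parameter identifiability of a multitype pure-birth model of speciation. arXiv:2206.09057.

Feller, A., Greif, E., Miratrix, L. and Pillai, N. (2016) Principal stratification in the Twilight Zone: weakly separated components in finite mixture models. arXiv:1602.06595.

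Hawkes, A. G. and Oakes, D. (1974) A cluster process representation of a self-exciting process. *J. Appl. Probab.*, **11**, 493–503.

Heinrich, P. and Kahn, J. (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, **46**, 2844–2870.

Kresin, C., Clark, D. A., Davis, L. and Hazelton, M. L. (2026) Causal inference for spatiotemporal point processes in the presence of outcome spillover and carryover. arXiv:2604.12124.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

---

# Supplement

## S1. Guidance for practitioners

Small values of $\kappa$ arise in ordinary designs. Consider a planar checkerboard with cells of side $L_{\rm cell}$, and Gaussian dispersal with standard deviation $L_{\rm disp}$ in each coordinate. The lowest non-zero frequency of the checkerboard has squared length $2\pi^2/L_{\rm cell}^2$ and carries a fixed share of its variance. Parseval's identity gives
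$$
\kappa\asymp\exp(-\pi^2L_{\rm disp}^2/L_{\rm cell}^2).
$$
In particular $\kappa\le e^{-\pi^2}/2<3\times10^{-5}$ when the two lengths are equal. Treating larger contiguous blocks increases $\kappa$ and so reduces all four terms in Theorem 4.1.

## S2. Proofs

### S2.1. Setup and concentration

We use the cluster representation of Hawkes and Oakes (1974). After time $0$, immigrants of types $0$ and $1$ arrive at rates $\nu_0=(1-\zeta)\mu_0$ and $\nu_1=\zeta\mu_1$. Their location densities are $f_0=(1-\gamma)/(1-\zeta)$ and $f_1=\gamma/\zeta$. Put $\nu=\nu_0+\nu_1$.

An event of type $\ell$ has a Poisson$(A_{k\ell})$ number of children of type $k$, with independent delays and displacements drawn from $g$ and $\varphi$. Every cluster size is stochastically dominated by the total progeny of a Poisson$(0.9)$ Galton–Watson tree. That progeny has mean $10$ and a finite exponential moment.

When two parameter values are compared, a prime marks the second, and $\partial F=\|F-F'\|$ for any quantity $F$.

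**Lemma S2.1 (Concentration).** *There is a constant $b_0>0$ for which $\mathbb E\|\widehat\Phi-\Phi\|\lesssim n^{-1/2}$ and $\mathbb E\|\widehat\Phi_0-\Phi_0\|\lesssim(1+\sqrt{n_0})^{-1}$.*

*Proof.* Continue the process beyond time $n$, and call $((j-1)h,jh]$ slot $j$. The total sizes of the clusters founded in the different slots are dominated by i.i.d. compound Poisson variables $Z_j$. These have an exponential moment and an atom at zero.

Put $V_j=\sup_{i\ge0}(Z_{j-i}-i)_+$. A cluster of at most $i$ events lasts at most $(i-1)h$, so $V_j=0$ implies that slot $j$ is empty. The variable $V_0$ has all moments, and $\mathbb P(V_0=0)=\prod_{i\ge0}\mathbb P(Z_0\le i)>0$.

Let $J=\min\{j\ge0:V_j=0\}$. If $V_j=r>0$, then $V_{j+r}=\max_{0\le i<r}(Z_{j+r-i}-i)_+$. Given the past, this is dominated by a fresh copy of $V_0$. Hence $J$ is dominated by a sum of i.i.d. copies of $V_0$ stopped at the first zero, and $\mathbb EJ^4\lesssim1$. The first cycle starts by time $hJ$.

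For a burst, put its first event at time $0$ and condition on its type. Repeat the argument with $Z_0$ equal to the size of that event's cluster and $Z_j=0$ for $j<0$. Then $S\le Z_0+\dots+Z_J$. Since $\{J\ge j\}$ is independent of $Z_j$,
$$
\|S\|_{L^2}\le\|Z_0\|_{L^2}+\|Z_1\|_{L^2}\sum_{j\ge1}\mathbb P(J\ge j)^{1/2}\lesssim1 .
$$

We have $L\le hS$, and $I$ is exponential with rate $\nu$. Given the type of the first event, $X$ is independent of the burst's event times and has density at most $4$. All the cycle statistics therefore have bounded second moments.

Choose $b_0$ so that $b_0\mathbb E(I+L)\le1/2$ throughout the model. By Chebyshev's inequality, the required cycles are incomplete with probability $\lesssim1/n$. The first bound now follows from the second moments, together with the Dvoretzky–Kiefer–Wolfowitz inequality for the statistics indexed by $t$. The same argument applies to the pre-treatment process, continued beyond time $0$ under its own dynamics. ∎

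### S2.2. From bursts to trees

For a rooted tree $T$ with $|T|$ vertices, let $w_T$ be the arrival rate of immigrants whose family tree, with types erased, is isomorphic to $T$. In this subsection we assume $\|\Phi(\theta,g)-\Phi(\theta',g')\|\le\varepsilon$, with $\theta,\theta'\in\Theta_0$.

**Lemma S2.2 (Small trees).** *We have $\partial\nu\lesssim\varepsilon$, and $\partial w_T\lesssim\varepsilon$ whenever $|T|\le4$.*

*Proof.* The first claim follows from $\mathbb EI=1/\nu$.

A burst is a union of whole clusters, and no other immigrant arrives during it. Let $j\le4$ and let $E$ be a condition on the event times. The Mecke formula gives
$$
\nu\,\mathbb P(S=j,E)=\sum_{r=1}^j\frac1{(r-1)!}\sum_{|T_1|+\dots+|T_r|=j}\ \prod_{i=1}^rw_{T_i}\int\mathbb E\Bigl[e^{-\nu(t_{j-1}+h)}\mathbf 1\{E,\text{ all gaps}\le h\}\Bigr]du_2\cdots du_r.\tag{3}
$$
Here $T_i$ is rooted at time $u_i$, with $u_1=0$ and $u_i\in(0,3h]$ for $i\ge2$. The edges carry independent delays with density $g$.

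Write $w_1,w_2$ for the weights of the trees with one and two vertices, and $G$ for the distribution function of $g$. The cases $j=1,2$ read
$$
\nu\,\mathbb P(S=1)=w_1e^{-\nu h},\qquad
w_2G(t)+w_1^2t=\nu\int_0^te^{\nu(u+h)}\,\mathbb P(S=2,\ t_1\in du).
$$
Thus $\partial w_1\lesssim\varepsilon$, and integration by parts gives $\sup_t\partial\{w_2G(t)\}\lesssim\varepsilon$. Taking $t=h$ gives $\partial w_2\lesssim\varepsilon$. Since $w_2\gtrsim1$, it follows that $\sup_t|G(t)-G'(t)|\lesssim\varepsilon$.

Now let $j\in\{3,4\}$, and let $E$ be one of the conditions used in $\Phi$. Vary one edge delay in (3), holding everything else fixed. Each event time is then either constant or a constant plus that delay. So the integrand is bounded by $1$ and is monotone on each of a bounded number of intervals. Replacing $G$ by $G'$ one edge at a time, and $\nu$ by $\nu'$, therefore changes each integral by $O(\varepsilon)$. By induction on $j$, all terms with $r\ge2$ change by $O(\varepsilon)$.

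The terms with $r=1$ form a triangular system. In the following table, each condition can be met by only one tree of the given size beyond those in earlier rows.

| Size | Condition | New tree |
|---|---|---|
| 3 | $t_2>h$ | path starting at the root |
| 3 | none | root with two children |
| 4 | $t_3>2h$ | path starting at the root |
| 4 | $t_2>h$ | root with one child and two grandchildren |
| 4 | $t_3>h$ | root with two children and one grandchild |
| 4 | none | root with three children |

The new tree meets its condition whenever all its delays exceed $2h/3$. The diagonal coefficients are therefore at least $e^{-16h}g_*^3$. Solving the system row by row proves the lemma. ∎

Put $\Delta=c_0-c_1$. The equations for the mean cluster sizes can be written as
$$
m_\ell=1+c_\ell m_1+A_{0\ell}(m_0-m_1),\qquad\text{so that}\qquad m_0-m_1=\frac{\Delta\,m_1}{1-A_{00}+A_{01}}\asymp\Delta.\tag{4}
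$$

We also need a Wald identity. Let $\Lambda=\nu_0m_0+\nu_1m_1$, and let $\mathbb E_k$ denote expectation given that the first event of the burst has type $k$. A burst consists of its first cluster and the clusters of all immigrants arriving before it ends. Whether it is still running at a given time is determined by the clusters of earlier immigrants. The compensation formula therefore gives the first identity below, and averaging over $k$ gives the second:
$$
\mathbb E_kS=m_k+\Lambda\,\mathbb E_kL,\qquad \Lambda=\frac{\mathbb ES}{\mathbb EI+\mathbb EL}.\tag{5}
$$

**Lemma S2.3 (Locations).** *If $\kappa>0$, then $\partial\mu+\partial c+\partial m+\Delta\,\partial A\lesssim\varepsilon/\kappa$.*

*Proof.* We have $\mathbb E_1U=\kappa/\zeta$ and $\mathbb E_0U=-\kappa/(1-\zeta)$. For any function $F$ of the burst's event times, conditional independence gives
$$
\nu\,\mathbb EF=\nu_0\mathbb E_0F+\nu_1\mathbb E_1F,\qquad
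\frac\nu\kappa\,\mathbb E[UF]=\frac{\nu_1\mathbb E_1F}{\zeta}-\frac{\nu_0\mathbb E_0F}{1-\zeta}.
$$
Hence $\partial(\nu_k\mathbb E_kF)\lesssim\varepsilon/\kappa$ for $F\in\{1,\ \mathbf 1\{S=1\},\ S,\ L\}$.

The choice $F=1$ controls $\partial\mu$. The identity $\mathbb P_k(S=1)=e^{-c_k-\nu h}$ controls $\partial c$. Equation (5) controls $\partial m$, and (4) then controls $\Delta\,\partial A$. ∎

### S2.3. Stability and the upper bounds

We first reparametrise. Put
$$
B_{k\ell}=e^{-c_k}A_{k\ell},\qquad d_\ell=B_{0\ell}+B_{1\ell},\qquad \rho=\nu_0e^{-c_0}+\nu_1e^{-c_1},\qquad p=\nu_0e^{-c_0}/\rho .
$$
The number $p$ is bounded away from $0$ and $1$. For $v\in\mathbb R^2$ write $\bar v=pv_0+(1-p)v_1$. Define
$$
s=d_0-d_1,\qquad\sigma=s\sqrt{p(1-p)},\qquad y_\ell=B_{0\ell}-p\,d_\ell,\qquad Y=y_0-y_1 .
$$
Direct calculation gives
$$
d_\ell=e^{-c_1}\{c_\ell-(1-e^{-\Delta})A_{0\ell}\}.\tag{6}
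$$
Since $|A_{00}-A_{01}|\le0.9$, we have $0.1\,\Delta\le e^{c_1}s\le1.9\,\Delta$. Thus $s\asymp\sigma\asymp\Delta$.

Let $(Kv)_\ell=\sum_kB_{k\ell}v_k=d_\ell\bar v+y_\ell(v_0-v_1)$. Products of vectors are taken coordinatewise. By Poisson thinning:

- the star with $j$ leaves has weight $\rho\,\overline{d^j}/j!$, for $0\le j\le3$;
- the paths with three and four vertices have weights $\rho\,\overline{Kd}$ and $\rho\,\overline{K^2d}$;
- the root with two children and one grandchild has weight $\rho\,\overline{d\,Kd}$.

Under the weights $(p,1-p)$, the vector $d$ has variance $\sigma^2$ and third central moment $\sigma^3(1-2p)/\sqrt{p(1-p)}$. Also $Kd=\bar d\,d+sy$, which gives
$$
\overline{Kd}=\bar d^{\,2}+s\bar y,\qquad
\overline{d\,Kd}=\bar d\;\overline{Kd}+\sigma^2(\bar d+Y),\qquad
\overline{K^2d}=\bar d\;\overline{Kd}+s\bar y(\bar d+Y).
$$
By Lemma S2.2, if $\partial\Phi\le\varepsilon$ then each of the seven invariants
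$$
\rho,\qquad\bar d,\qquad\sigma^2,\qquad\sigma^3\frac{1-2p}{\sqrt{p(1-p)}},\qquad s\bar y,\qquad\sigma^2Y,\qquad s\bar yY\tag{7}
$$
changes by $O(\varepsilon)$.

For $\varepsilon,\eta>0$ define the following, with division by zero giving $+\infty$:
$$
\begin{aligned}
a_1&=\min\Bigl\{1,\eta,\frac\varepsilon{\kappa+\delta^3}\Bigr\},&
a_2&=\frac\varepsilon{\kappa+\delta+\sqrt\varepsilon},\\
a_3&=\min\Bigl\{1,\eta,\frac\varepsilon{\delta(\kappa+\delta)}\Bigr\},&
a_4&=\min\Bigl\{1,\sqrt{\frac\varepsilon\delta},\frac\varepsilon{\delta\sqrt{\kappa+\delta}}\Bigr\}.
\end{aligned}
$$

**Proposition S2.4 (Stability).** *Let $\theta\in\Theta_\delta$ and $\theta'\in\Theta_0$. Suppose that $\partial\Phi\le\varepsilon$ and $\partial\mu_0+\partial A_{00}\le\eta$. Then $\partial\psi\lesssim a_1+a_2$. If also $\theta'\in\Theta_\delta$, then $\partial\theta\lesssim a_1+a_3+a_4$.*

*Proof.* Recall that $\kappa+\delta\le1$. If $\varepsilon>1$, then $a_2\ge1/2$ and $a_4=1$, and there is nothing to prove. Assume $\varepsilon\le1$, so that $\varepsilon\le2a_2$. Put $\omega=a_2+s\,\partial p$.

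*Step 1. We show that*
$$
\partial d+s\,\partial B+\partial c+\partial m\lesssim\omega.\tag{8}
$$
If $\kappa\ge\delta+\sqrt\varepsilon$, then $\varepsilon/\kappa\le2a_2$, and (8) follows from Lemma S2.3 and (6).

Otherwise $\min(\sqrt\varepsilon,\varepsilon/\sigma)\lesssim a_2$. The invariant $\sigma^2$ then gives $\partial\sigma\lesssim a_2$, and so $\partial s\lesssim\omega$. Since $d_0=\bar d+(1-p)s$ and $d_1=\bar d-ps$, we get $\partial d\lesssim\omega$.

The invariant $\sigma^2Y$ gives $\sigma^2\partial Y\lesssim\varepsilon$. As $Y$ is bounded, $\sigma\,\partial Y\lesssim\min(\sigma,\varepsilon/\sigma)\lesssim a_2$. The invariant $s\bar y$ gives $s\,\partial\bar y\lesssim\varepsilon+\partial s\lesssim\omega$. Now
$$
y_0=\bar y+(1-p)Y,\qquad y_1=y_0-Y,\qquad B_{0\ell}=y_\ell+p\,d_\ell,\qquad B_{1\ell}=d_\ell-B_{0\ell}.\tag{9}
$$
Therefore $s\,\partial B\lesssim\omega$. Since $\partial s\lesssim\omega$, also $s'\partial B\lesssim\omega$.

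Next use $c_\ell=\sum_kB_{k\ell}e^{c_k}$ and the inequality $e^a-e^b\le e^a(a-b)$:
$$
\begin{aligned}
c_\ell-c_\ell'&=\sum_kB_{k\ell}(e^{c_k}-e^{c_k'})+(d_\ell-d_\ell')e^{c_1'}+(B_{0\ell}-B_{0\ell}')(e^{c_0'}-e^{c_1'})\\
&\le\sum_kA_{k\ell}(c_k-c_k')+O(\omega).
\end{aligned}
$$
The column sums of $A$ are at most $0.9$, so $\max_\ell(c_\ell-c_\ell')_+\lesssim\omega$. Exchanging the two parameters gives $\partial c\lesssim\omega$, and hence $s\,\partial A\lesssim\omega$.

Finally,
$$
m_\ell-m_\ell'=\sum_kA_{k\ell}'(m_k-m_k')+(c_\ell-c_\ell')m_1+(A_{0\ell}-A_{0\ell}')(m_0-m_1).
$$
With (4), this gives $\partial m\lesssim\omega$ and proves (8).

*Step 2. The effect.* We bound $\partial p$ in three ways.

First, the derivative of $(1-2p)/\sqrt{p(1-p)}$ is at most $-4$, and $\partial(\sigma^3)\lesssim\partial(\sigma^2)$. The fourth invariant therefore gives $\partial p\lesssim\varepsilon/\sigma^3\lesssim\varepsilon/\delta^3$.

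Second, Lemma S2.3 gives $\partial p\lesssim\varepsilon/\kappa$.

Third, $p=(1-\zeta)\mu_0e^{-c_0}/\rho$ and (8) give $\partial p\le C_1(\eta+a_2+s\,\partial p)$ for a constant $C_1$. If $C_1s\le1/2$, the last term can be absorbed. Otherwise $\sigma\gtrsim1$, and the first bound gives $\partial p\lesssim\varepsilon$. In both cases $\partial p\lesssim\eta+a_2$.

Together with $\partial p\le1$, these bounds give $\partial p\lesssim a_1+a_2$. Since $\nu_0=\rho pe^{c_0}$ and $\nu_1=\rho(1-p)e^{c_1}$, we conclude that
$$
\partial p+\partial d+\partial c+\partial m+\partial\mu\lesssim a_1+a_2.\tag{10}
$$
This proves the claim about $\psi$.

*Step 3. The parameter.* Now both parameters lie in $\Theta_\delta$, so we may assume $s\ge s'\gtrsim\delta$. If $\delta\le\varepsilon$, then $a_4=1$ and we are done. Otherwise $a_2\le\varepsilon/\delta\le a_4$.

By (10) it suffices to bound $\partial B$. Dividing (8) by $s$ gives
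$$
\partial B\lesssim\frac\varepsilon{\delta(\kappa+\delta)}+a_1+a_4 .
$$
Also $\partial B\lesssim1$. It remains to show that $\partial B\lesssim\eta+a_4$.

Since $y_0=e^{-c_0}A_{00}-pd_0$ and $a_1\le\eta$, equation (10) gives $\partial y_0\lesssim\eta+a_4$. By (9),
$$
\partial B\lesssim\partial Y+\eta+a_4,\qquad\partial Y\lesssim\partial\bar y+\eta+a_4 .
$$
We have $s\,\partial\bar y\le\partial(s\bar y)+|\bar y'|\,\partial s$. Moreover $\partial s\le s$ and $\partial s\lesssim\omega$, so $\partial s/s\lesssim\min(1,a_2/\delta)+\partial p$. Hence
$$
\partial Y\lesssim\eta+a_4+|\bar y'|\min(1,a_2/\delta).\tag{11}
$$
The last invariant in (7) gives
$$
s'|\bar y'|\,\partial Y\le\partial(s\bar yY)+|Y|\,\partial(s\bar y)\lesssim\varepsilon .
$$
Multiplying (11) by $\partial Y$ therefore yields
$$
(\partial Y)^2\lesssim(\eta+a_4)\,\partial Y+\frac\varepsilon\delta\min\Bigl(1,\frac{a_2}\delta\Bigr)\le(\eta+a_4)\,\partial Y+a_4^2 .
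$$
Thus $\partial Y\lesssim\eta+a_4$, as required. ∎

*Proof of the upper bounds in Theorem 4.1.* By Lemma S2.1, criterion (2) has bounded expectation at the true parameter. By the triangle inequality, the true and fitted parameters satisfy the hypotheses of Proposition S2.4 with
$$
\varepsilon=W/\sqrt n,\qquad\eta=W/(1+\sqrt{n_0}),
$$
for a random variable $W\ge1$ with $\mathbb EW\lesssim1$. For these values $a_i\le3WR_i$ for each $i$. Taking expectations completes the proof. ∎

### S2.4. Lower bounds

Fix $g$ and $\varphi$. All models in this subsection have $\nu=1$. Let $Q_\theta$ be the joint law of the location and the ordered, untyped family tree of a post-treatment immigrant.

Write $H$ for the Hellinger distance, the $L^2$ distance between square roots of densities. We use $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}\le\chi^2$.

**Lemma S2.5 (Reduction to one cluster).** *If $\theta,\theta'\in\Theta_0$, $\nu=\nu'=1$ and $A_{00},A_{00}'\ge0.1$, then*
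$$
\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\lesssim\sqrt n\,H(Q_\theta,Q_{\theta'})+\sqrt{n_0}\,(\partial\mu_0+\partial A_{00})+\partial A .
$$

*Proof.* We couple three parts of the data.

The clusters founded after time $0$ are independent of the other parts. They are obtained from a Poisson$(n)$ number of draws from $Q_\theta$, by adding arrival times, delays and displacements whose law does not involve $\theta$. Squared Hellinger distance is subadditive over independent draws, which gives the first term.

The pre-treatment record is a function of a Poisson process of single-type clusters. For that process the Kullback–Leibler divergence equals
$$
n_0\Bigl\{\mu_0\log\frac{\mu_0}{\mu_0'}-\mu_0+\mu_0'+\frac{\mu_0}{1-A_{00}}\,\mathrm{KL}\bigl(\mathrm{Poi}(A_{00})\,\|\,\mathrm{Poi}(A_{00}')\bigr)\Bigr\}.
$$
Pinsker's inequality gives the second term.

Given the same pre-treatment record, only its events in $(-h,0]$ can have children after time $0$. These events and their post-treatment descendants number at most $400h$ in expectation. Coupling their Poisson offspring one event at a time gives the third term. ∎

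We use a family indexed by $(\pi,c_0,c_1,q,\beta)$:
$$
\nu_1=\pi,\qquad\nu_0=1-\pi,\qquad A_{1\ell}=c_\ell\{q+\beta(\ell-q)\},\qquad A_{0\ell}=c_\ell-A_{1\ell}.
$$
Here $\pi,c_0,c_1,q\in[0.4,0.6]$ and $|\beta|\le0.1$. These parameters have $A_{00}\ge0.1$, and they lie in $\Theta_\delta$ whenever $\Delta\ge\delta$. When $\beta=0$, the type of a child is independent of that of its parent. Put
$$
M_j(u)=(1-u)(c_0-\tfrac12)^j+u(c_1-\tfrac12)^j .
$$

**Lemma S2.6 (Cluster distance).** *There is a constant $\Delta_0>0$ such that, for two members of this family with $\beta'=0$ and $0\le\Delta\le\Delta_0$,*
$$
H(Q_\theta,Q_{\theta'})\lesssim\sum_{j\ge1}\{\partial M_j(\pi)+\partial M_j(q)\}+\kappa(\partial\pi+\partial c)+|\beta|\,\Delta\,(|\pi-q|+\kappa+\Delta).
$$

*Proof.* Let $Q^\circ$ be the law obtained from $Q_\theta$ by setting $\beta=0$. Write $P_u(i)=e^{-u}u^i/i!$.

*Comparison of $Q^\circ$ with $Q_{\theta'}$.* Under $Q^\circ$, the root's location and number of children have joint density
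$$
\Xi(x,i)=(1-\pi)f_0(x)P_{c_0}(i)+\pi f_1(x)P_{c_1}(i).
$$
The other vertices have independent offspring numbers with law $\Pi=(1-q)P_{c_0}+qP_{c_1}$. The chain rule gives
$$
\mathrm{KL}(Q^\circ\|Q_{\theta'})\le\chi^2(\Xi\|\Xi')+10\,\chi^2(\Pi\|\Pi').
$$

By Cauchy's estimate on the unit circle about $1/2$, every Taylor coefficient of $u\mapsto P_u(i)$ at $1/2$ is $O(2^i/i!)$. Also $|f_k-1|\le4|\gamma-\zeta|$. It follows that
$$
\begin{aligned}
|\Pi-\Pi'|(i)&\lesssim\frac{2^i}{i!}\sum_j\partial M_j(q),\\
|\Xi-\Xi'|(x,i)&\lesssim\frac{2^i}{i!}\Bigl\{\sum_j\partial M_j(\pi)+|\gamma(x)-\zeta|\,(\partial\pi+\partial c)\Bigr\}.
\end{aligned}
$$
Since $f_0+f_1\ge1$, both $\Xi'(x,i)$ and $\Pi'(i)$ are $\gtrsim0.4^i/i!$. As $\sum_i10^i/i!<\infty$, we obtain the first two terms of the bound.

*Comparison of $Q_\theta$ with $Q^\circ$.* Fix a location $x$ and a tree $T$ with root $o$ and offspring numbers $i_v$. Put
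$$
\pi_o=\frac{\pi f_1(x)P_{c_1}(i_o)}{\Xi(x,i_o)},\qquad\alpha_v=\frac{P_{c_1}(i_v)-P_{c_0}(i_v)}{\Pi(i_v)} .
$$
Generate types $r_v$ down this fixed tree. The root has type $1$ with probability $\pi_o$, and a child of a type-$\ell$ vertex has type $1$ with probability $q+\beta(\ell-q)$. With $\xi_v=r_v-q$,
$$
\frac{dQ_\theta}{dQ^\circ}(x,T)=\mathbb E\prod_{v\ne o}(1+\alpha_v\xi_v).
$$

In breadth-first order, the conditional mean of $\xi_v$ given the earlier types is $\beta$ times the value of $\xi$ at its parent. Hence $|\mathbb E\xi_v|\le|\beta|\,|\pi_o-q|$. Conditioning on all types before the last vertex shows that every non-empty product of distinct $\xi_v$, $v\ne o$, has mean at most $|\beta|$ in absolute value. Expanding the product, with $\alpha=\sum_{v\ne o}|\alpha_v|$, gives
$$
\Bigl|\frac{dQ_\theta}{dQ^\circ}-1\Bigr|\le|\beta|\,\bigl(\alpha|\pi_o-q|+\alpha^2e^\alpha\bigr).
$$

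The inequality $|a-b|/(a+b)\le|\log(a/b)|$ gives $|\alpha_v|\lesssim\Delta(1+i_v)$, so $\alpha\lesssim\Delta|T|$. It also gives
$$
|\pi_o-\pi|\lesssim|\gamma(x)-\zeta|+\Delta(1+i_o).
$$
Indeed, this is trivial if $|\gamma(x)-\zeta|\ge1/8$, and otherwise $f_0(x),f_1(x)\ge1/2$. Therefore, for a constant $C_2$,
$$
\Bigl|\frac{dQ_\theta}{dQ^\circ}-1\Bigr|\lesssim|\beta|\,\Delta\,\bigl(|\pi-q|+|\gamma(x)-\zeta|+\Delta\bigr)\,|T|^2e^{C_2\Delta|T|}.
$$
Under $Q^\circ$ the location has density at most $4$. Given the location, $|T|$ has a uniformly bounded exponential moment. Squaring and integrating gives the last term when $\Delta_0$ is small. ∎

*Proof of the lower bounds in Theorem 4.1.* We use Le Cam's two-point inequality: if $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$, then every estimator of a target $F$ has risk at least $\partial F/4$ at one of the two parameters.

Let $\delta_0$ and $\tau$ be small positive constants, and first suppose $\delta\le\delta_0$. For each pair below, Lemmas S2.5 and S2.6 give $\mathrm{TV}\lesssim\tau$. Hence $\mathrm{TV}\le1/2$ for a suitable $\tau$. In every pair $\beta'=0$.

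*Pair 1 (the division of the background).* Let $\beta=0$, $q=\pi$ and
$$
c_0=\frac12+\frac\delta2\sqrt{\frac\pi{1-\pi}},\qquad c_1=\frac12-\frac\delta2\sqrt{\frac{1-\pi}\pi}.
$$
Then $\Delta\ge\delta$. Compare $\pi=1/2+t$ with $\pi'=1/2$, where $t=\tau R_1$.

Both models have $M_1=0$ and $M_2=\delta^2/4$, and $\partial M_j\lesssim jt\delta^j$ for $j\ge3$. Hence $H\lesssim t(\kappa+\delta^3)$. Also $\partial\theta\asymp t$, so $\mathrm{TV}\lesssim t/R_1=\tau$.

Here $m_\ell=1+2c_\ell$. Thus $\pi m_1=2\pi-\delta\sqrt{\pi(1-\pi)}$ and $(1-\pi)m_0=2-\pi m_1$. Since
$$
\psi=\frac{\pi m_1}\zeta-\frac{(1-\pi)m_0}{1-\zeta},
$$
we get $\partial\psi\ge2t$. Both risks are therefore $\gtrsim R_1$.

*Pair 2 (the productivity gap).* Take $\pi=q=1/2$ in both models, and let $t=\tau R_2$. Set
$$
(c_0',c_1')=\frac{1\pm\delta}2,\qquad(c_0,c_1)=\frac{1\pm(\delta+t)}2,\qquad\beta=-\frac t{1+\delta+t}.
$$
Then $A_{00}=c_0(1+\beta)/2=A_{00}'$, so the two pre-treatment laws are identical.

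The first moments vanish and $\sum_j\partial M_j\lesssim t(\delta+t)$. Hence $H\lesssim t(\kappa+\delta+t)\lesssim\tau/\sqrt n$. Also $\partial A\lesssim\tau$.

Put $\tilde m=(m_0+m_1)/2$ and $\Gamma=m_0-m_1$. The equations for $m$ become
$$
\Gamma=\Delta\tilde m+\beta\Gamma/2,\qquad\tilde m=2+\beta\Gamma\Delta/2 .
$$
So $\tilde m=2+O(t\Delta^2)$ and $\Gamma=2\Delta+O(t\Delta)$, whereas $\tilde m'=2$ and $\Gamma'=2\delta$. Now $\psi=(\mu_1-\mu_0)\tilde m-(\mu_0+\mu_1)\Gamma/2$ and $\mu_0+\mu_1\ge2$. For small $\delta_0$ and $\tau$ it follows that $\partial\psi\ge t$. The risk for $\psi$ is $\gtrsim R_2$.

*Pair 3 (inheritance of types).* Take $\theta'$ as in Pair 2, and obtain $\theta$ by changing only $\beta$, to $t=\tau R_3$. Then $H\lesssim t\delta(\kappa+\delta)$ and $\partial\theta\asymp t$. Hence $\mathrm{TV}\lesssim t/R_3=\tau$, and the risk for $\theta$ is $\gtrsim R_3$.

*Pair 4 (trading the gap against inheritance).* Put $\varepsilon=n^{-1/2}$ and
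$$
b=\min\Bigl\{1,\frac\varepsilon{\delta(\kappa+\delta)}\Bigr\},\qquad a=\min\Bigl\{1,\sqrt{\frac\varepsilon{\delta b}}\Bigr\}.
$$
These satisfy
$$
\kappa+\delta\le a^2\le a,\qquad a^2b\,\delta\le\varepsilon,\qquad ab\ge R_4 .
$$
Take $\pi=\pi'=1/2$, with productivities centred at $1/2$ in both models, and set
$$
\Delta'=\delta,\qquad q'=\frac12+\tau a,\qquad\Delta=\delta(1+\tau b),\qquad q=\frac12+\frac{\tau a}{1+\tau b}.
$$
Choose $\beta$ so that $A_{00}=A_{00}'$, that is,
$$
q\beta=(q-q')-(1-q')(c_0-c_0')/c_0 .
$$
Then $|\beta|\lesssim\tau^2ab+\tau\delta b\lesssim\tau ab$. The pre-treatment laws are again identical, and $\partial A\lesssim\tau$.

Both models have $M_1(\pi)=0$ and $M_1(q)=-\tau a\delta$. The higher moments differ in total by $O(\tau b\delta^2)$. Lemma S2.6 gives
$$
H\lesssim\tau b\delta(\kappa+\delta)+\tau ab\,\delta\,(a+\kappa+\delta)\lesssim\tau a^2b\,\delta\le\tau\varepsilon .
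$$
Finally, $\beta=A_{11}/c_1-A_{10}/c_0$ and $q=A_{10}/\{c_0(1-\beta)\}$, so $q$ is a Lipschitz function of $A$ on this family. Hence $\partial\theta\gtrsim\partial q\ge\tau^2ab/2$, and the risk for $\theta$ is $\gtrsim R_4$.

*The remaining case.* If $\delta>\delta_0$, then every $R_i$ is $\lesssim n^{-1/2}$. Take $\nu_0=\nu_1=1/2$ and compare $A'=\mathrm{diag}(3/4,1/4)$ with $A=\mathrm{diag}(3/4,\,1/4-\tau/\sqrt n)$. The Kullback–Leibler divergence between the typed clusters is $O(\tau^2/n)$, so Lemma S2.5 gives $\mathrm{TV}\lesssim\tau$. Both $\partial\psi$ and $\partial\theta$ are $\gtrsim\tau/\sqrt n$. ∎

### S2.5. Proof of Proposition 4.3

(a) If $A_{10}=0$, then $m_0=1/(1-A_{00})$. By the definition of $\Lambda$,
$$
\psi=\frac1\zeta\Bigl(\Lambda-\frac{\mu_0}{1-A_{00}}\Bigr).
$$
By (5), this is a Lipschitz function of $(\Phi,\Phi_0)$ on the submodel. Minimise (2) over the submodel and apply Lemma S2.1.

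(b) Here $m_1=2/(1+2t)$ and $m_0=2+2tm_1$, which gives the stated value of $\psi$.

Let $Q_t$ be the cluster law. Under $Q_0$, the root is uniform on $\mathcal S$ and is independent of the tree, which is Poisson$(1/2)$ Galton–Watson.

Fix $(x,T)$ and generate types down the tree as follows. The root has type $1$ with probability $\gamma(x)$. Children of a type-$1$ vertex have type $1$. A child of a type-$0$ vertex has type $1$ with probability $t/c_0\le2t$. Then $dQ_t/dQ_0=\mathbb Ee^{\mathcal L}$, where
$$
\mathcal L=\sum_v\bigl\{i_v\log(2c_{r_v})-(c_{r_v}-\tfrac12)\bigr\}=\sum_v(c_{r_v}-\tfrac12)(2i_v-1)+O(t^2|T|).
$$
We have $|\mathcal L|\lesssim t|T|$. Since $|\mathbb P(r_v=1)-\gamma(x)|\le2t|T|$,
$$
\bigl|\mathbb E(c_{r_v}-\tfrac12)\bigr|=t\,\bigl|1-2\mathbb P(r_v=1)\bigr|\lesssim t\bigl(|\gamma(x)-\tfrac12|+t|T|\bigr).
$$
Expanding the exponential gives, for a constant $C_3$,
$$
\Bigl|\frac{dQ_t}{dQ_0}-1\Bigr|\lesssim t\bigl(|\gamma(x)-\tfrac12|+t\bigr)\,|T|^2e^{C_3t|T|}.
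$$
For small $t$ it follows that $H(Q_t,Q_0)\lesssim t(\kappa+t)$. The values of $\mu_0$ and $A_{00}$ do not depend on $t$, so Lemma S2.5 completes the proof. ∎
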